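# THE VALUE OF THE ROUNDING RESIDUAL IN IMPLICITLY DISCRETE BLACK-BOX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the unconstrained minimization of a possibly nonconvex function on $\mathbb R^n$ with $\nu$-Lipschitz gradient, when each trial point is replaced by its nearest point in an unknown discrete set of covering radius at most $\rho$. We determine, up to absolute constants, the smallest gradient norm that can be guaranteed with $N$ evaluations. The budget $N$ ranges from a fixed polynomial in $n$ and the scaled initial gap to a small exponential in $n$.

Let $\kappa=n/\ln N$. With function values alone, the answer is $\nu\rho\kappa$ for deterministic algorithms and $\nu\rho\kappa^{1/2}$ for randomized ones. If the rounding residuals are also observed, it is $\nu\rho\kappa^{1/2}$ and $\nu\rho\kappa^{1/4}$. We find the sharp interpolation for inexact residuals. We also show that one comparison per evaluation, between the size of the residual and a freely chosen real threshold, gives the same order as the exact residual.

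**Keywords:** Derivative-free optimization, implicitly discrete problems, direct search, rounding, lower bounds.

**AMS Subject Classification:** 90C56, 90C60, 90C26.

## 1. The problem and its attainable accuracy

In the implicitly discrete problems introduced by Vicente [15], a trial point $q$ is moved to a nearest point $P(q)$ of a hidden set $\mathcal L$ before the objective $f$ is evaluated. We study the unconstrained smooth case, with ties broken by any fixed rule and under the following requirements.

**(P1)** $\mathcal L\subset\mathbb R^n$ is closed and discrete, contains the starting point $x_0$, and satisfies $\operatorname{dist}(q,\mathcal L)\le\rho$ for all $q$.

**(P2)** $f:\mathbb R^n\to\mathbb R$ has a $\nu$-Lipschitz gradient, and $f(x_0)-\inf f\le\Gamma\nu\rho^2$.

The direct search method of [15] aims at a point $x\in\mathcal L$ that is not improved by the projection of any point on a sphere of radius $\sigma$ around $x$. If $\sigma\ge2\rho$, projecting the point in the steepest descent direction gives
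$$0\le-\|\nabla f(x)\|(\sigma-\rho)+\nu(\sigma+\rho)^2/2 .$$
Hence $\|\nabla f(x)\|\le 9\nu\sigma/4$, whatever the dimension. The analysis in [15], however, needs a dense set of polling directions. We ask what accuracy remains possible with finitely many evaluations.

The answer depends on the *residual* $r(q)=P(q)-q$. One of the open issues listed in [15, Section 5] is that the method there does not use the size of this vector. To measure what it is worth, fix $\delta\in[0,1]$ and let a *call* at $q$ return $f(P(q))$ and a vector $\hat r$ with
$$\|\hat r-r(q)\|\le\delta\rho .$$
The case $\delta=0$ reveals the projection. The case $\delta=1$ amounts to function values alone, since $\hat r=0$ is then always admissible.

An *instance* consists of $\mathcal L$, $P$, $f$ and an admissible rule for $\hat r$. An algorithm knows $x_0,\nu,\rho,\Gamma,\delta$, works in exact arithmetic, and makes at most $N$ adaptive calls. It returns $x_0$ or one of the *evaluated points* $P(q)$. Throughout, $n\ge2$ and
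$$\Gamma\ge n^2,\qquad N\ge\Gamma^{10},\qquad \kappa:=\frac{n}{\ln N}\ge\kappa_0, \tag{1}$$
where $\kappa_0$ is a sufficiently large absolute constant. In particular $n$ and $N$ are large. Set
$$K=\begin{cases}\kappa&\text{for deterministic algorithms,}\\ \kappa^{1/2}&\text{for randomized algorithms.}\end{cases}$$

**Theorem 1.1.** *There are absolute constants $c_1,c_2>0$ such that the following hold under (P1), (P2) and (1), for every $\delta\in[0,1]$. In the randomized case each conclusion holds with probability at least $1-1/N$.*

*(i) There is an algorithm that, on every instance, returns $p\in\mathcal L$ with*
$$\|\nabla f(p)\|\le c_2\,\nu\rho\,(\delta K+K^{1/2}).$$

*(ii) For every algorithm there is an instance on which $p=x_0$ and all evaluated points $p$ satisfy*
$$\|\nabla f(p)\|\ge c_1\,\nu\rho\,(\delta K+K^{1/2}).$$

The question in [15] concerns only the size of the residual, compared with a step size. Accordingly, let a *comparison call* at $(q,t)$, with $t\ge0$, return $f(P(q))$ and the single bit telling whether $\|r(q)\|\le t$.

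**Theorem 1.2.** *Under (P1), (P2) and (1), the conclusions of Theorem 1.1 for $\delta=0$ also hold for algorithms restricted to $N$ comparison calls.*

The attainable gradient norms, in units of $\nu\rho$ and up to absolute constants, are therefore as follows.

| | values alone | one comparison per call, or exact residuals |
|---|---|---|
| deterministic | $\kappa$ | $\kappa^{1/2}$ |
| randomized | $\kappa^{1/2}$ | $\kappa^{1/4}$ |

Randomization and the residual each halve the exponent, and the two gains combine. In Section 5 we show that the method of [15] can stall at the worst entry of the table, even with random directions and a spherical quadratic on a lattice.

The closest earlier work concerns additive errors in function values. Berahas et al. [1] show that finite differences with error level $\epsilon_f$ are reliable down to gradient norms of order $(n\nu\epsilon_f)^{1/2}$. Treating rounding as an error $\epsilon_f\approx\rho\|\nabla f\|$ thus leads to the order $n\nu\rho$. Lower bounds based on concentration of measure are given in [12, 14] for convex problems and in [5] for second-order stationarity. See also [9] for highly smooth functions.

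Our term $K^{1/2}$ is of this additive type, and its proof follows that approach. The term $\delta K$ needs another construction, in which the projection itself erases the function. Rounding by a known quantizer is studied in [13], and recovery of a hidden set from its projections in [3, 11]. We know of no earlier matching bounds for the present model.

After translation and scaling we take $x_0=0$ and $\nu=\rho=1$. We write $\varepsilon=\kappa^{-1/2}$.

We use Lévy's inequality [8, Chapter 2]: if $u$ is uniform on the unit sphere and $F$ is $M$-Lipschitz with median zero, then $\Pr(|F(u)|>Mt)\le2e^{-(n-2)t^2/2}$. In particular, for odd $F$,
$$\Pr\big(|F(u)|>4\varepsilon M\big)\le2N^{-4}. \tag{2}$$

## 2. A direct search approach with residual feedback

A *$\delta$-probe* at $q$ is any procedure that returns $f(p)$ and a vector $\hat p$, for some $p\in\mathcal L$ with
$$\|p-q\|\le2,\qquad\|\hat p-p\|\le\delta.$$
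One call is a $\delta$-probe, with $\hat p=q+\hat r$. The parameters of the method are
$$\theta=\frac\varepsilon6,\qquad
\omega=\begin{cases}1&\text{(deterministic)},\\ 8\varepsilon&\text{(randomized)},\end{cases}\qquad
\alpha=8\Big(\frac\delta\theta+\frac1{\sqrt\omega}\Big),\qquad T=\Big\lceil\frac2\theta\Big\rceil .$$
Note that $\theta\le\omega\le1$ and $\omega/\theta^2\le288K$.

To estimate $f(y)$ we feed each residual back into the next trial point, as in first-order sigma-delta quantization [4]. Set $w_0=0$. For $t=1,\dots,T$, probe at $q_t=y-w_{t-1}$, obtain $f(p_t)$ and $\hat p_t$, and set $w_t=\hat p_t-q_t$. The estimate is
$$\tilde f(y)=\frac1T\sum_{t=1}^Tf(p_t).$$

We use a finite set $D$ of unit vectors such that
$$|D|\le nN^{0.37},\qquad \max_{d\in D}|g^\top d|\ge\theta\|g\|\quad\text{for all }g. \tag{3}$$
It is given by a standard block construction (cf. [6]). Split the coordinates into $\lceil n/\ell\rceil$ blocks of size at most $\ell=\lfloor(\ln N)/3\rfloor\ge(\ln N)/4$. In the unit sphere of each block take a $1$-net with at most $3^\ell\le N^{0.37}$ points, and let $D$ be the union of these nets. Some block carries a part of $g$ of norm at least $\|g\|\sqrt{\ell/(2n)}$, and some point of its net has cosine at least $1/2$ with that part. This proves (3).

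**Algorithm 2.1 (Direct search with residual feedback).**

**Step 0 (initialization):** Set $k=0$.

**Step 1 (polling):** In the deterministic version let $D_k=D$. In the randomized version let $D_k=U_kD$, where $U_k$ is an independent, uniformly distributed orthogonal matrix. For all $d\in D_k$ compute
$$\Delta(d)=\tilde f(x_k+\alpha d)-\tilde f(x_k-\alpha d).$$
Let $d_k$ maximize $|\Delta(d)|$, and put $m_k=|\Delta(d_k)|$.

**Step 2 (stopping test):** If $m_k\le7\omega\alpha^2$, or if $\lfloor\Gamma\sqrt n\rfloor$ iterations have been made, make a call at $x_k$ and return $P(x_k)$.

**Step 3 (move):** Set $x_{k+1}=x_k-\operatorname{sign}(\Delta(d_k))\,\omega\alpha\,d_k$, increase $k$ by one, and go to Step 1.

The iterates need not lie in $\mathcal L$. In the randomized version the move is shorter than the polling step, as with the rescaled mutations of [2].

## 3. Analysis of the method

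The feedback reduces the part of the rounding error that is proportional to the gradient.

**Lemma 3.1.** *For every $y$,*
$$|\tilde f(y)-f(y)|\le\frac{\alpha\theta}4\|\nabla f(y)\|+\frac{\omega\alpha^2}4 .$$

*Proof:* We have $\|w_t\|\le3$, and hence $\|p_t-y\|\le5$. Since $\hat p_t-y=w_t-w_{t-1}$, the average of the $p_t$ is within $\delta+3/T$ of $y$. Averaging the Taylor expansions of $f(p_t)$ at $y$ gives
$$|\tilde f(y)-f(y)|\le(\delta+3/T)\|\nabla f(y)\|+25/2.$$
Finally, $\alpha\theta/4\ge2\delta+2\theta\ge\delta+3/T$ and $\omega\alpha^2/4\ge16$. ■

*Proof of Theorem 1.1(i):* Consider iteration $k$. Write $g=\nabla f(x_k)$ and
$$E(d)=f(x_k+\alpha d)-f(x_k-\alpha d)-2\alpha g^\top d .$$
For unit $d$ we always have $|E(d)|\le\alpha^2$. Moreover, $E$ is odd and $2\alpha^2$-Lipschitz on the unit ball. In the randomized version each direction in $D_k$ is uniform given the past, so (2) bounds the probability of $|E(d)|>8\varepsilon\alpha^2$ by $2N^{-4}$.

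The number of probes is at most
$$\Gamma\sqrt n\cdot2|D|\cdot T\le26\,\Gamma n^2N^{0.37}\le26N^{0.57}, \tag{4}$$
so the budget is respected. By a union bound, we may assume in both versions that $|E(d)|\le\omega\alpha^2$ for all polled directions. The excluded event has probability less than $1/N$.

Lemma 3.1, together with $\|\nabla f(x_k\pm\alpha d)\|\le\|g\|+\alpha$ and $\theta\le\omega$, now gives
$$|\Delta(d)-2\alpha g^\top d|\le2\omega\alpha^2+\tfrac12\alpha\theta\|g\|\qquad\forall d\in D_k. \tag{5}$$
Applying (5) to the direction provided by (3), we obtain
$$\alpha\theta\|g\|\le\tfrac23\,(m_k+2\omega\alpha^2). \tag{6}$$

Suppose that $m_k>7\omega\alpha^2$. By (5) and (6),
$$2\alpha\operatorname{sign}(\Delta(d_k))\,g^\top d_k\ge\tfrac23m_k-\tfrac83\omega\alpha^2\ge2\omega\alpha^2 .$$
It follows that
$$f(x_{k+1})\le f(x_k)-\tfrac12(\omega\alpha)^2\le f(x_k)-32/\sqrt n,$$
where we used $(\omega\alpha)^2\ge64\omega$ and $\omega\ge n^{-1/2}$. By (P2) this happens at most $\Gamma\sqrt n/32$ times.

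The algorithm therefore stops with $m_k\le7\omega\alpha^2$. Then (6) yields
$$\|\nabla f(P(x_k))\|\le1+\frac{6\omega\alpha}\theta\le1+48\big(288\,\delta K+\sqrt{288K}\big).\qquad■$$

Next we build a probe from comparisons. We compute a subgradient of a convex function one coordinate at a time, on nested scales, in the spirit of lexicographic differentiation [10].

**Lemma 3.2.** *Let $0<\delta\le1$ and $m=\lceil5\sqrt n/\delta\rceil$. A $\delta$-probe can be made deterministically with $O(n^2m\ln m)$ comparison calls.*

*Proof:* Translate so that the probe is at the origin, and let $B_0$ be the closed unit ball. The function
$$\varphi(y)=\tfrac12\big(\|y\|^2-\|r(y)\|^2\big)=\max_{p\in\mathcal L}\big(y^\top p-\tfrac12\|p\|^2\big)$$
is convex, and $P(y)$ is a subgradient at $y$. As $\|P(y)\|\le2$ on $B_0$, the function $\varphi$ is $2$-Lipschitz there. Bisection on the threshold determines $\varphi(y)$ to within $2^{-j}$ in $j$ calls.

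We construct nested closed balls $B_i$, with centers $y_i$ and radii $R_i$, such that the $i$th coordinate of $P$ is known to within $5/m$ throughout $B_i$.

Given $B_{i-1}$, put $\eta=R_{i-1}/(m+2)$ and $z_j=y_{i-1}+j\eta e_i$ for $0\le j\le m+1$. The slopes
$$s_j=\frac{\varphi(z_{j+1})-\varphi(z_j)}\eta,\qquad0\le j\le m,$$
lie in $[-2,2]$. Compute approximations $\hat s_j$ with errors at most $1/m$. Since $\hat s_m-\hat s_0\le6$, there is $j\in\{1,\dots,m\}$ with $\hat s_j-\hat s_{j-1}\le6/m$. Set $y_i=z_j$ and $R_i=\eta/(4m)$.

For $z\in B_i$, the points $z$ and $z\pm\eta e_i$ lie in $B_{i-1}$, and
$$\frac{\varphi(z)-\varphi(z-\eta e_i)}\eta\le P(z)_i\le\frac{\varphi(z+\eta e_i)-\varphi(z)}\eta .$$
These quotients differ from $s_{j-1}$ and $s_j$, respectively, by at most $4R_i/\eta=1/m$. Thus $P(z)_i\in[\hat s_{j-1}-2/m,\ \hat s_j+2/m]$. Let $\hat p_i$ be the midpoint of this interval, whose length is at most $10/m$.

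A last call at $y_n$ returns $f(p)$ for $p=P(y_n)$. We have $\|p\|\le2$ and $\|\hat p-p\|\le5\sqrt n/m\le\delta$. Since $R_i=(4m(m+2))^{-i}$, each of the $n(m+2)$ values of $\varphi$ requires $O(n\ln m)$ calls. ■

*Proof of Theorem 1.2:* Run Algorithm 2.1 with $\delta=\theta$ and the probes of Lemma 3.2. Then $\delta K\le K^{1/2}$, which gives the required accuracy. Also $m=O(n)$, so a probe costs $O(n^4)=O(N^{0.2})$ calls. By (4) the total is $O(N^{0.77})$, which is at most $N$.

The lower bound follows from Proposition 4.3 below. The set $\mathcal L$ and the map $P$ are known there, so the comparisons carry no information. ■

## 4. Lower bounds

We first construct functions that have large gradients but small values at all the points an algorithm visits. We then erase these values in two different ways.

Let $A=300$ and $G>0$. For a finite set $X$ containing the origin, consider the following properties of $h:\mathbb R^n\to\mathbb R$.

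**(H1)** $h(0)=0$, $h\ge-AG^2$, and $\nabla h$ is $1$-Lipschitz.

**(H2)** $\|\nabla h(x)\|\ge G$ and $|h(x)|\le AG^2/K$ for all $x\in X$.

**Lemma 4.1.** *Let $G>0$, and consider sets $X\ni0$ with $|X|\le N+1$.*

*(a) For $K=\kappa$, every such $X$ admits a function $h$ satisfying (H1) and (H2).*

*(b) For $K=\kappa^{1/2}$, there is a random function $h$ that always satisfies (H1) and, for each fixed $X$, satisfies (H2) with probability at least $1-1/N$.*

*Proof:* (a) Put $\tau=4\varepsilon\le1/4$ and $\lambda=5G$. By (2) and a union bound over pairs, there is a unit vector $u$ with
$$|u^\top(x-x')|\le\tau\|x-x'\|\qquad\forall x,x'\in X .$$
Hence
$$\psi(z)=\min_{x\in X}\{u^\top x+\tau\|z-x\|\}$$
is $\tau$-Lipschitz and agrees with $u^\top z$ on $X$. We smooth it by the method of Lasry and Lions [7]:
$$\psi_1(y)=\min_z\Big\{\psi(z)+\frac{\|z-y\|^2}{4\lambda}\Big\},\qquad
\psi_2(x)=\max_y\Big\{\psi_1(y)-\frac{\|y-x\|^2}{2\lambda}\Big\}.$$
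Both functions are $\tau$-Lipschitz. Also $\psi-\lambda\tau^2\le\psi_1\le\psi$ and $\psi_1\le\psi_2\le\psi_1+\lambda\tau^2/2$, so $|\psi_2-\psi|\le\lambda\tau^2$.

We check that $\nabla\psi_2$ is $1/\lambda$-Lipschitz. The function $\lambda\psi_1(y)-\|y\|^2/4$ is a minimum of affine functions. Thus $H(y)=\|y\|^2/2-\lambda\psi_1(y)$ is $\frac12$-strongly convex, and its conjugate
$$H^*(x)=\|x\|^2/2+\lambda\psi_2(x)$$
is differentiable. With $a=\nabla H^*(x)-\nabla H^*(x')$ and $b=x-x'$, strong convexity gives $a^\top b\ge\|a\|^2/2$. This is the same as $\|a-b\|\le\|b\|$, which is the claim.

Now set
$$w(x)=u^\top x-\psi_2(x)+\psi_2(0),\qquad h(x)=\frac{\lambda^2}3\sin\frac{w(x)}\lambda .$$
We have $3/4\le\|\nabla w\|\le5/4$ everywhere. The gradient $\nabla h=(\lambda/3)\cos(w/\lambda)\nabla w$ has Lipschitz constant at most $(25/16+1)/3<1$, and (H1) follows.

On $X$ we have $|w|/\lambda\le2\tau^2\le1/8$. Therefore
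$$\|\nabla h\|\ge\frac\lambda4\cos\frac18\ge G,\qquad |h|\le\frac{2\lambda^2\tau^2}3\le\frac{AG^2}\kappa .$$

(b) Let $s=2G/\sqrt n$, let $\phi_1,\dots,\phi_n$ be independent and uniform on $[0,2\pi]$, and set
$$h(x)=s^2\sum_{i=1}^n\big[\cos(x_i/s+\phi_i)-\cos\phi_i\big].$$
Its Hessian has norm at most $1$ and $h\ge-8G^2$, so (H1) holds.

Fix $x$. The quantity $\|\nabla h(x)\|^2/s^2$ is a sum of $n$ independent variables in $[0,1]$, each with mean $1/2$. The quantity $h(x)/s^2$ is a sum of $n$ independent variables in $[-2,2]$, each with mean zero. By Hoeffding's inequality,
$$\Pr\big(\|\nabla h(x)\|^2<s^2n/4\big)\le e^{-n/8}\le N^{-4},$$
$$\Pr\big(|h(x)|>6s^2\sqrt{n\ln N}\big)\le2N^{-4}.$$
Since $s^2n/4=G^2$ and $6s^2\sqrt{n\ln N}=24G^2/K$, a union bound over $X$ completes the proof. ■

We will use the lemma as follows. Run a given algorithm against prescribed replies, and let $X$ be a set of at most $N+1$ points, including the origin, determined by that run.

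In the deterministic case, part (a) supplies $h$. In the randomized case, $X$ depends only on the algorithm's random choices. By part (b) and Fubini's theorem, some fixed $h$ satisfies (H2) with probability at least $1-1/N$ over these choices. We say that such an $h$ is *chosen against the run*.

In the first construction, the hidden set follows the zero set of $h$, so that the projection returns the value zero at every call.

**Proposition 4.2.** *Let $0<\delta\le1$. For every algorithm there is an instance on which $x_0$ and all evaluated points have gradient norm at least $\delta K/(32A)$. In the randomized case this holds with probability at least $1-1/N$.*

*Proof:* Run the algorithm with the value $0$ and $\hat r=0$ as the reply to every call. Let $X$ consist of the origin and the points called. Choose $h$ against this run, with
$$G=\frac{\delta K}{16A}.$$
For $\kappa_0$ large we have $G\ge\delta/2$. Take $f=h$. Condition (P2) holds because $AG^2\le n^2\le\Gamma$.

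Let $Z=\{x:h(x)=0\}$. Define $\mathcal L=\mathcal L_1\cup\mathcal L_2$, where

- $\mathcal L_1$ is a maximal $(\delta/8)$-separated subset of $Z$ containing the origin;
- $\mathcal L_2$ is a maximal $(1/4)$-separated subset of $\{x:\operatorname{dist}(x,Z)\ge3/4\}$.

This set is closed and discrete. Every point of $\mathbb R^n$ is within $3/4+\delta/8<1$ of it, so (P1) holds. Let the reported residual be $0$ when $\|r(q)\|\le\delta$, and $r(q)$ otherwise.

Assume (H2), and let $x\in X$. Then $|h(x)|\le AG^2/K=\delta G/16$. Put $v=\nabla h(x)/\|\nabla h(x)\|$ and $t=\delta/8$. Both $h(x+tv)-h(x)$ and $h(x)-h(x-tv)$ are at least
$$tG-t^2/2>\delta G/16 .$$
Thus $h$ changes sign on the segment from $x-tv$ to $x+tv$, and $\operatorname{dist}(x,Z)\le\delta/8$. Consequently
$$\operatorname{dist}(x,\mathcal L_1)\le\delta/4,\qquad\operatorname{dist}(x,\mathcal L_2)\ge5/8 .$$

It follows that $P(x)\in\mathcal L_1$, that $f(P(x))=0$, and that the reported residual is zero. By induction on the calls, the true run coincides with the prescribed one. Finally,
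$$\|\nabla f(P(x))\|\ge G-\delta/4\ge G/2 .\qquad■$$

In the second construction the residuals may be exact. The values are erased by changing the function near each point of a fixed set.

**Proposition 4.3.** *Let $\mathcal L$ be any maximal $1$-separated subset of $\mathbb R^n$ containing the origin, and suppose that the algorithm knows $\mathcal L$ and $P$. There is a function $f$ satisfying (P2) for which $x_0$ and all evaluated points have gradient norm at least $\sqrt{K/(128A)}$. In the randomized case this holds with probability at least $1-1/N$.*

*Proof:* By maximality, $\mathcal L$ satisfies (P1). Run the algorithm with the zero objective and exact residuals. Let $X\subset\mathcal L$ consist of the origin and the evaluated points. Choose $h$ against this run, with $G^2=K/(32A)$.

The function $b(x)=\max\{0,1-4\|x\|^2\}^2$ is supported in the ball of radius $1/2$. It has a $32$-Lipschitz gradient, and satisfies $b(0)=1$ and $\nabla b(0)=0$. For $p\in\mathcal L$, put $\gamma_p=h(p)$ if $|h(p)|\le1/32$, and $\gamma_p=0$ otherwise. Define
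$$f(x)=\frac12\Big(h(x)-\sum_{p\in\mathcal L}\gamma_p\,b(x-p)\Big).$$

The supports in the sum have disjoint interiors, so the sum has a $1$-Lipschitz gradient, and so does $f$. Moreover $f(0)=0$ and $f\ge-(AG^2+1)/2\ge-\Gamma$, which gives (P2).

If (H2) holds, then $f=0$ and $\nabla f=\nabla h/2$ on $X$. The true run therefore coincides with the prescribed one, and all its evaluated points have gradient norm at least $G/2$. ■

Theorem 1.1(ii) follows by taking the larger of the two lower bounds.

The convergence theorem of [15] assumes a bounded level set, and this does not help here. Choose $R$ so large that, with probability at least $1-1/N$, the evaluated points lie in the open ball of radius $R$. Replace $f$ by $(f+\max\{0,\|x\|-R\}^2)/3$. The level sets become bounded, the lower bounds are divided by three, and the probability is at least $1-2/N$.

## 5. An illustration on a lattice

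The examples above are nonconvex and depend on fairly elaborate hidden sets. For the method of [15], a much simpler example suffices.

That method polls points $q=x_k+\alpha_kd$ with $\|d\|\ge1$. If $\|P(q)-x_k\|\le c\,\alpha_k$, where $c\in(0,1)$ is fixed, it increases the step size. Otherwise it accepts $P(q)$ if the objective decreases. We say that a poll *fails* if neither event occurs.

We allow the directions and step sizes to be chosen by any rule, possibly random, that depends on the instance only through the outcomes of these two tests.

**Proposition 5.1.** *Assume (1) and $\kappa>17/(1-c)$. For every such rule there are a lattice $\mathcal L$ of covering radius at most $1$ and a point $z\in\mathcal L$, with $\|z\|=\lfloor\kappa/256\rfloor$, having the following property. For $f(x)=\|x-z\|^2/2$ and $x_0=0$, the first $N$ polls all fail with probability at least $1-2/N$.*

*Proof:* Let $q_1,\dots,q_N$ be the nonzero points polled when every poll fails. Their distribution does not depend on the instance. Choose $0<\xi\le n^{-1/2}$ so that, with probability at least $1-1/N$, we have $\xi\sqrt n\le\|q_i\|/\kappa$ for all $i$.

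By (2) and averaging, there is a fixed unit vector $u$ such that, with probability at least $1-2/N$, we also have $|u^\top q_i|\le4\varepsilon\|q_i\|$ for all $i$. Complete $u$ to an orthonormal basis $u,u_2,\dots,u_n$ and set
$$\mathcal L=\mathbb Zu+\xi\mathbb Zu_2+\dots+\xi\mathbb Zu_n,\qquad z=Ju,\qquad J=\lfloor\kappa/256\rfloor .$$
The covering radius is at most $\frac12\sqrt{1+\xi^2n}<1$.

On the event just described, let $q=q_i$ and $p=P(q)$. Considering the components orthogonal to $u$, we get
$$\|p\|\ge\sqrt{1-16/\kappa}\,\|q\|-\xi\sqrt n\ge(1-17/\kappa)\|q\|.$$
Thus $\|p\|>c\,\alpha_k$, and the step size test is not triggered. We also have $\|p\|^2\ge\|q\|^2/2$.

Let $j=u^\top p\in\mathbb Z$, so that $f(p)-f(0)=\|p\|^2/2-Jj$. This is nonnegative if $j\le0$. If $j\ge1$, then $u^\top q\ge j/2$, and
$$\frac{\|p\|^2}2\ge\frac{\|q\|^2}4\ge\frac{\kappa\,(u^\top q)^2}{64}\ge\frac{\kappa j^2}{256}\ge Jj .$$
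So the poll fails, and the result follows by induction. ■

The method thus remains at a distance of order $\kappa$ from the minimizer. On the same instance and with the same budget, the randomized version of Algorithm 2.1 with exact residuals comes within $O(\kappa^{1/4})$ of it with probability at least $1-1/N$.

## 6. Discussion and open issues

Dense polling on a sphere of radius $2\rho$ certifies a gradient norm of order $\nu\rho$. Under (1), no algorithm can guarantee that order unless the number of calls is exponential in $n$. Our results say how much is lost with a smaller budget, and how much of the loss the residual recovers.

Step 2 of Algorithm 2.1 is also a finite stopping test, which is related to another question raised in [15]. It certifies the optimal order of the gradient norm, with high probability in the randomized version. It does not certify local minimality over $\mathcal L$.

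Several questions remain.

- The proof of Proposition 4.2 uses nonconvex objectives and sets that are generally not lattices. Can algorithms that see only values do better when $f$ is convex, or when $\mathcal L$ is a lattice? Proposition 5.1 excludes this only for the method of [15].
- Lemma 3.2 uses thresholds with $O(n\ln n)$ bits of precision. Coarse thresholds do not suffice: all residuals met in Proposition 4.2 have norm at most $\delta\rho/4$, so thresholds above this value leave the lower bound of order $\nu\rho\delta K$ intact. What is the exact trade-off when only the size of the residual is known, with limited precision?
- Theorem 1.1(i) uses only $\|P(q)-q\|\le\rho$, and so holds for projections that are not orthogonal. Lemma 3.2 relies on orthogonality. For which other projections is one comparison per call enough?
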